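# A Capped Smoothed Augmented Lagrangian Framework: Sharp Complexity for Convex Optimization with Nonsmooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shanbhag and Fang showed that a smoothed augmented Lagrangian (AL) scheme solves convex programs with smoothable objective and constraints in $\tilde{\mathcal O}(\varepsilon^{-3/2})$ projection steps, or $\tilde{\mathcal O}(\varepsilon^{-1})$ steps for a strongly convex objective, under Slater's condition. We lower these bounds to $\mathcal O(\varepsilon^{-1})$ and $\mathcal O(\varepsilon^{-1/2})$ with a scheme that needs no information about the Lagrange multiplier $\lambda^*$. In the convex case, the cost of an $\varepsilon$-optimal, $\varepsilon$-feasible point grows only like $\log\log\|\lambda^*\|$. If no multiplier exists, the cost is $\mathcal O(\varepsilon^{-1}\log\log\varepsilon^{-1})$, and the extra factor averages to an absolute constant over dyadic accuracies. In the strongly convex case, the cost is $\mathcal O(\sqrt{(1+\|\lambda^*\|)/\varepsilon})$. Lower bounds for all deterministic methods with a smoothing oracle match the leading strongly convex term in every parameter, and match the convex bound up to the doubly logarithmic factor.

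**Keywords** Augmented Lagrangian · Smoothing · Constraint qualifications · Oracle complexity

## 1 Introduction

This paper concerns the convex program

$$f^*\triangleq\min_{x\in\mathcal X}\{f(x)\mid g(x)\le 0\},\tag{P}$$

in which $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $f$ and the components of $g=(g_1,\dots,g_m)^\top$ are convex, possibly nonsmooth, and smoothable. As in [26, Def. 2], we call $x\in\mathcal X$ an *$\varepsilon$-solution* if

$$f(x)-f^*\le\varepsilon\quad\text{and}\quad v(x)\triangleq\|\Pi_+[g(x)]\|\le\varepsilon .$$

Cost is measured in *projection steps*. Each consists of one first-order evaluation of the smoothed functions and one projection onto $\mathcal X$.

Zhang, Shanbhag and Fang [26, Thms. 5 and 6] proved that their smoothed AL scheme (**Sm-AL**) takes $\tilde{\mathcal O}(\varepsilon^{-3/2})$ steps for convex $f$ and $\tilde{\mathcal O}(\varepsilon^{-1})$ steps for strongly convex $f$. They assume a compact $\mathcal X$ and a Slater point, and their steplength uses a bound on the multipliers.

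> **The gap.** These rates are not optimal. Other methods, applied to a smoothing of (P), have better exponents but pay a power of the multiplier norm or a factor $\log(1/\varepsilon)$. We ask how much of that price is necessary.

**1.1. Related work.** (a) *Augmented Lagrangian methods.* The convex theory goes back to Rockafellar [19]. For smooth constraints, Xu [24] and Lu and Zhou [13] obtained complexities of order $\varepsilon^{-1}$ up to logarithms. For linear constraints, Sujanani et al. [20] recently obtained $\mathcal O(\varepsilon^{-1})$, and $\mathcal O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ under strong convexity. Necoara et al. [14] proved an $\mathcal O(\varepsilon^{-3/2})$ bound for penalty methods on conic programs without multipliers.

(b) *Smoothing combined with other methods.* Smoothing gives $\mathcal O(\varepsilon^{-1})$ complexity without functional constraints [5, 16] and with affine ones [21]. For (P), the exponents $1$ and $1/2$ can already be assembled from known tools. Write $\Lambda=1+\|\lambda^*\|$. If $\Lambda$ is known, one may smooth an exact penalty function and, under strong convexity, restart as in [1]. One may also pass a fixed smoothing to a method for smooth constraints. The strongest candidates we know are the constrained gradient and sliding methods of Zhang and Lan [27] and Zoll and Grimmer [28], the prox-level method of Lin and Zhang [12], and level-set methods [3, 8, 11]. Table 1 lists the resulting bounds. The method of [12] also adapts to an unknown quadratic growth modulus, which we do not attempt.

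**Table 1** Dependence on $\varepsilon$ and $\Lambda$ of the cost of an $\varepsilon$-solution

| Method | Convex | Strongly convex | Counts | Requires |
|---|---|---|---|---|
| Sm-AL [26] | $\tilde{\mathcal O}(\varepsilon^{-3/2})$ | $\tilde{\mathcal O}(\varepsilon^{-1})$ | projection steps | Slater, bound on $\Lambda$ |
| Smoothed exact penalty | $\Lambda/\varepsilon$ | $\Lambda/\sqrt\varepsilon$ | projection steps | bound on $\Lambda$ |
| Sliding [27, 28]† | $\Lambda/\varepsilon$ | $(\Lambda+\sqrt\Lambda\log\frac1\varepsilon)/\sqrt\varepsilon$ | projections | a multiplier |
| [27]; also [12] (strongly convex)† | $\sqrt\Lambda/\varepsilon$ | $\sqrt{\Lambda/\varepsilon}\,\log\frac1\varepsilon$ | evaluations only | a multiplier |
| Level set [8]† | $\min\{\Lambda\log2\Lambda,\log\frac1\varepsilon\}/\varepsilon$ | – | evaluations only | compact $\mathcal X$ |
| **Cap-AL** (this paper) | $\log\log(4+\min\{\Lambda,\frac1\varepsilon\})/\varepsilon$ | $\sqrt{\min\{\Lambda,\frac1\varepsilon\}/\varepsilon}$ | projection steps | no constraint qualification |

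† Applied to a fixed smoothing of accuracy $\Theta(\varepsilon)$, assumed to inherit strong convexity where needed. The first row suppresses $\Lambda$. We set $\Lambda=\infty$ if no multiplier exists.

(c) *Ideas used here.* Our capped AL function is Nesterov's smoothing [16] of an exact penalty, centered at a safeguarded multiplier as in [2]. Adaptive increases of a penalty appear in [10, 12], and bisection on a scalar multiplier in [25]. Our search is that of Bentley and Yao [6], run on a logarithmic scale as Carmon and Hinder [7] do for steplengths. Mixing the solutions for two nearby penalties is familiar from Lagrangian relaxation [9]. The constant-penalty scheme adapts the linearized methods of [17, 23]. The lower bounds use the chain construction of Nemirovsky [15]; see also [18].

**1.2. Applications.** Large multipliers tend to arise when a constraint is set near its best attainable level. Examples are the type I error in Neyman–Pearson classification and the residual in the sparse regression model $\min\{\|x\|_1\mid\|Ax-b\|\le c\}$. Consider the scalar instance $\min\{|x|\mid\sqrt{(x-1)^2+1}\le c\}$. For $1<c<\sqrt2$ its multiplier is $c/\sqrt{c^2-1}$, and for $c=1$ it has none. Our convex guarantee is uniform in $c\ge1$.

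**1.3. Contributions.** Let $F$ and $G$ be the smoothing constants of $f$ and $g$, $R$ a bound on the initial distance to a solution, and $\mu$ the strong convexity modulus. The role of the multiplier is taken by a sensitivity $\sigma(\varepsilon)$, which is at most $\|\lambda^*\|$ and is $\mathcal O(1/\varepsilon)$ even without multipliers.

(i) For convex $f$, our scheme finds an $\varepsilon$-solution in
$$\mathcal O\Big(\frac{(F+G)R}{\varepsilon}\log\log(4+\sigma(\varepsilon))\Big)$$
steps. The last factor averages to an absolute constant over the epochs (Theorem 2).

(ii) For strongly convex $f$, it takes
$$\mathcal O\Big(\frac{F+G\sqrt{1+\sigma(\varepsilon)}}{\sqrt{\mu\varepsilon}}\Big)$$
steps, plus an additive logarithmic term (Theorem 3). The smoothings of $f$ need not be strongly convex.

(iii) When a multiplier exists, the orders $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$ also hold for $|f-f^*|$ and for dual suboptimality, the measures in [26, Thms. 5 and 6] (Corollary 1). With a constant penalty we obtain $\mathcal O(\varepsilon^{-1})$, against $\mathcal O(\varepsilon^{-(5/2+\delta)})$ in [26, Prop. 5] (Theorem 4).

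(iv) We prove lower bounds that match the leading terms of (ii) and Corollary 1, and match (i) up to its last factor (Theorem 5). We do not prove that this factor is necessary.

**Organization.** Section 2 presents the scheme. Sections 3 and 4 give its rates and complexity, Section 5 gives the lower bounds, and Section 6 concludes. Lemmas 1–4 are proved in the Appendix.

**Notation.** Norms are Euclidean or spectral. $\Pi_S$ is the projection onto $S$, $\Pi_+$ is the projection onto $\mathbb R^m_+$, and $Y_B\triangleq\{y\in\mathbb R^m_+:\|y\|\le B\}$. For $s\ge0$, the Huber function $H_B(s)\triangleq\max_{0\le t\le B}(ts-t^2/2)$ equals $s^2/2$ if $s\le B$ and $Bs-B^2/2$ otherwise.

## 2 A Capped Smoothed Augmented Lagrangian Framework

### 2.1 Background and Assumptions

**Definition 1** ([5], [26, Def. 1]). A convex $h:\mathbb R^n\to\mathbb R$ is *$(\alpha,\beta)$-smoothable* if, for each $\eta>0$, some convex $h_\eta$ with $(\alpha/\eta)$-Lipschitz gradient satisfies $h_\eta\le h\le h_\eta+\beta\eta$.

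Replacing $\eta$ by $\eta\sqrt{\alpha/\beta}$ makes both constants equal to $\gamma=\sqrt{\alpha\beta}$. We always use this normalization and call $h$ *$\gamma$-smoothable*. We write $g_\eta$ for the vector of smoothed constraints and $J_\eta$ for its Jacobian. The following holds throughout.

**Assumption 1.**
(a) Problem (P) has a solution $x^*$, and $\Delta\triangleq f^*-\inf_{\mathcal X}f<\infty$. We know $x_0\in\mathcal X$ and $R>0$ with $\|x_0-x^*\|\le R$.
(b) $f$ is $F$-smoothable and $g_i$ is $\gamma_i$-smoothable, with known positive constants.
(c) We know $G\ge\bar\gamma\triangleq(\sum_i\gamma_i^2)^{1/2}$ such that $\|J_\eta(x)\|\le G$ for all $x\in\mathcal X$ and $\eta>0$.

**Lemma 1.** *Let $h$ be $\gamma$-smoothable. Any two vectors among the subgradients of $h$ and the gradients of its smoothings are at distance at most $\sqrt8\gamma$.*

Hence (c) always holds with $G=\|J_\eta(x_0)\|+3\bar\gamma$ for any one value of $\eta$, and Assumption 1 is weaker than [26, Assumption 1].

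Let $\mathcal L_0(x,y)=f(x)+y^\top g(x)$ and $\mathcal D_0(y)=\inf_{\mathcal X}\mathcal L_0(\cdot,y)$. A *multiplier* is a vector $\lambda^*\ge0$ with $\mathcal D_0(\lambda^*)=f^*$. We do not assume that one exists. Define the penalty function and the sensitivity by

$$P_B(x)\triangleq f(x)+Bv(x)=\max_{y\in Y_B}\mathcal L_0(x,y),\qquad
\sigma(\varepsilon)\triangleq\frac{f^*-\inf\{f(x):x\in\mathcal X,\ v(x)\le\varepsilon\}}{\varepsilon}.$$

**Lemma 2.** *The function $\sigma$ is nonincreasing, $0\le\sigma(\varepsilon)\le\Delta/\varepsilon$, and $\sigma(\varepsilon/2)\le2\sigma(\varepsilon)$. Every multiplier satisfies $\sigma(\varepsilon)\le\|\lambda^*\|$.*

### 2.2 Analysis of the Capped Lagrangian

For $\lambda\ge0$, a penalty parameter $\rho>0$ and a *cap* $B>0$, define

$$\mathcal L^B_{\eta,\rho}(x,\lambda)\triangleq f_\eta(x)+\max_{y\in Y_B}\Big\{y^\top g_\eta(x)-\tfrac1{2\rho}\|y-\lambda\|^2\Big\}.$$

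The maximizer is $y(x)=\Pi_{Y_B}[\lambda+\rho g_\eta(x)]$, obtained by taking the positive part and rescaling if necessary.

**Lemma 3.** *Let $\Phi=\mathcal L^B_{\eta,\rho}(\cdot,\lambda)$ and $\lambda^+(x)=\Pi_+[\lambda+\rho g_\eta(x)]$.*

*(i) $\Phi(x)=f_\eta(x)+\frac1\rho H_B(\|\lambda^+(x)\|)-\frac1{2\rho}\|\lambda\|^2$.*

*(ii) $\Phi$ is convex, and $\nabla\Phi(x)=\nabla f_\eta(x)+J_\eta(x)^\top y(x)$ is Lipschitz on $\mathcal X$ with constant $L=(F+BG)/\eta+\rho G^2$.*

*(iii) $\Phi(p)+\nabla\Phi(p)^\top(u-p)\le\mathcal L_0(u,y(p))$ for all $p,u\in\mathcal X$.*

By (i), $\Phi$ agrees with the smoothed AL function of [26] wherever $\|\lambda^+(x)\|\le B$. By (ii), its smoothness constant is of order $\rho+1/\eta$, while [26, Lemma 11] uses $\rho/\eta$. This difference accounts for the better exponents.

We minimize $\Phi$ by the accelerated method of [4, 22]. Starting from $q_0=z_0=s\in\mathcal X$, with $\theta_j=2/(j+1)$, it computes

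$$p_j=(1-\theta_j)q_{j-1}+\theta_jz_{j-1},\quad
z_j=\Pi_{\mathcal X}\big[z_{j-1}-\tfrac{j}{2L}\nabla\Phi(p_j)\big],\quad
q_j=(1-\theta_j)q_{j-1}+\theta_jz_j.\tag{AG}$$

Let $A_j=j(j+1)/2$ and $\bar\lambda=A_N^{-1}\sum_{j=1}^Nj\,y(p_j)\in Y_B$.

**Lemma 4.** *For all $u\in\mathcal X$, we have $\Phi(q_N)\le\mathcal L_0(u,\bar\lambda)+2L\|u-s\|^2/N^2$.*

### 2.3 The Scheme

The basic operation is one inexact AL step followed by a test.

> **Trial** with accuracy $\varepsilon$, cap $B$, multiplier estimate $\lambda$, start $s$ and radius $r$.
>
> [0] Set $\tilde\lambda=\Pi_{Y_{B/2}}[\lambda]$ and
> $$\tau=\frac\varepsilon4,\qquad\rho=\frac B\tau,\qquad\eta=\frac{B\tau}{16(F+BG)},\qquad N=\Big\lceil\frac{24\,r(F+BG)}{B\tau}\Big\rceil.$$
> [1] Apply $N$ steps of (AG) to $\mathcal L^B_{\eta,\rho}(\cdot,\tilde\lambda)$ from $s$, obtaining $x=q_N$ and $\bar\lambda$.
>
> [2] Set $\lambda^+=\Pi_+[\tilde\lambda+\rho g_\eta(x)]$ and $a=\|\lambda^+\|/\rho$. *Accept* if $\|\lambda^+\|\le B$, that is, if $a\le\tau$. Otherwise *reject*.

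For fixed $r$, raising the cap does not raise $N$. It does loosen the accuracy in $f$, which is of order $B\varepsilon$. Step [3] below cancels this error using the output of a rejected trial.

> **Capped smoothed AL scheme (Cap-AL).** Set $\lambda_0=0$ and $B_0=1$. For $k=1,2,\dots$, let $\varepsilon_k=2^{-k}\varepsilon_0$ and $\tau_k=\varepsilon_k/4$, and do the following.
>
> [1] Let *trial $j$* be the trial with accuracy $\varepsilon_k$, cap $2^jB_{k-1}$ and estimate $\lambda_{k-1}$. Find $j_k\ge0$ such that trial $j_k$ is accepted and, if $j_k\ge1$, trial $j_k-1$ is rejected.
>
> [2] Set $B_k=2^{j_k}B_{k-1}$, and let $(x_k,\lambda_k,\bar\lambda_k)$ be the output $(x,\lambda^+,\bar\lambda)$ of trial $j_k$. If $j_k\ge1$, overwrite $(w,a_w)$ with the pair $(x,a)$ of trial $j_k-1$.
>
> [3] Output $\hat x_k=x_k$ if $B_k=1$, and $\hat x_k=\dfrac{a_wx_k+2\tau_kw}{a_w+2\tau_k}$ otherwise.

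The remaining choices depend on the regime.

**Rule (C), for convex $f$.** Take $\varepsilon_0=(F+G)R$, $s=x_0$ and $r=R$. Try $j=0,1,2,4,8,\dots$ until a trial is accepted. If there was a rejection, bisect between the last rejected index and the accepted one. Keep a rejected lower end and an accepted upper end, and stop when they are adjacent. This does not require acceptance to be monotone in $j$.

**Rule (S), for $f$ that is $\mu$-strongly convex on $\mathcal X$.** Take any positive $\varepsilon_0\ge2\big(f(x_0)-\inf_{\mathcal X}f+v(x_0)\big)$. A trial with cap $B$ uses $s=x_{k-1}$ and $r=\sqrt{2B\varepsilon_k/\mu}$. Try $j=0,1,2,3,\dots$ until a trial is accepted.

By Lemma 1 and strong convexity, $\varepsilon_0=(\|\nabla f_\eta(x_0)\|+3F)^2/\mu+2\|\Pi_+[g_\eta(x_0)]\|+2G\eta$ is admissible in (S) for any $\eta$.

## 3 Rate Analysis

### 3.1 Preliminary results

Call a trial *valid* if some $u\in\mathcal X$, its *comparator*, satisfies $\|u-s\|\le r$ and $P_B(u)\le f^*$.

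**Lemma 5.** *Every trial satisfies $v(x)\le a+\tau/16$ and*

$$f(x)+\tfrac1\rho H_B(\rho a)\le\mathcal L_0(u,\bar\lambda)+\frac{B\tau}{16}\Big(3+\frac{\|u-s\|^2}{r^2}\Big)\qquad\forall u\in\mathcal X.\tag{1}$$

*Suppose the trial is valid with comparator $u$.*

*(a) If it is accepted, then $f(x)\le P_B(u)+B\tau/4$ and $v(x)\le\frac{17}{16}\tau$.*

*(b) If it is rejected, then $f(x)\le f^*-Ba/4$, $v(x)\le\frac{17}{16}a$, and $B\le16\sigma(\varepsilon)$.*

*Proof.* The choice of $\eta$ gives $F\eta\le B\tau/16$ and $G\eta\le\tau/16$. Since $\tilde\lambda\ge0$, we have $\|\Pi_+[g_\eta(x)]\|\le a$. Therefore $v(x)\le a+G\eta\le a+\tau/16$.

Next, $\|\tilde\lambda\|^2/(2\rho)\le B\tau/8$, so Lemma 3(i) yields

$$\Phi(x)\ge f(x)+\tfrac1\rho H_B(\rho a)-\tfrac3{16}B\tau .$$

Moreover,

$$L=\frac{16(F+BG)^2+B^2G^2}{B\tau}\le\frac{17(F+BG)^2}{B\tau},\qquad\text{so}\qquad\frac{2L}{N^2}\le\frac{34}{576}\frac{B\tau}{r^2}\le\frac{B\tau}{16r^2}.$$

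Lemma 4 now gives (1). For a comparator $u$, the right side of (1) is at most $P_B(u)+B\tau/4$. Since $H_B\ge0$, this proves (a).

If $a>\tau$, then $\frac1\rho H_B(\rho a)=Ba-B\tau/2$. Hence $f(x)\le f^*-Ba+\frac34B\tau\le f^*-Ba/4$. Also $v(x)\le\frac{17}{16}a\le4a$ and $4a>\varepsilon$. By Lemma 2,

$$\sigma(\varepsilon)\ge\sigma(4a)\ge\frac{f^*-f(x)}{4a}\ge\frac B{16}.\qquad\square$$

**Lemma 6.** *Under either rule, every trial of (Cap-AL) is valid and every epoch terminates. Under (S), the minimizer $u_B$ of $P_B$ over $\mathcal X$ is a comparator.*

*Proof.* By Lemma 5(b), a valid trial with $B>16\sigma(\varepsilon_k)$ is accepted. So an epoch terminates if its trials are valid. Under (C), $x^*$ is always a comparator.

Under (S), $P_B$ is $\mu$-strongly convex on $\mathcal X$ and $P_B(u_B)\le P_B(x^*)=f^*$. To obtain $\|x_{k-1}-u_B\|\le r$, it suffices to show that

$$P_B(x_{k-1})-P_B(u_B)\le B\varepsilon_k\qquad\forall B\ge B_{k-1}.\tag{2}$$

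We use induction on $k$. For $k=1$, the left side is at most $f(x_0)-\inf_{\mathcal X}f+Bv(x_0)\le B\varepsilon_0/2$. For $k\ge2$, apply Lemma 5(a) to the trial that produced $x_{k-1}$. Since $\min_{\mathcal X}P_{B_{k-1}}\le P_B(u_B)$, we get

$$P_B(x_{k-1})\le P_B(u_B)+\tfrac14B_{k-1}\tau_{k-1}+\tfrac{17}{16}B\tau_{k-1}.$$

As $\tau_{k-1}=\varepsilon_k/2$, this implies (2). $\square$

### 3.2 Primal and dual rates

**Theorem 1** (Primal rate). *Under either rule and for all $k\ge1$,*

$$-\sigma(\varepsilon_k)\varepsilon_k\le f(\hat x_k)-f^*\le\varepsilon_k,\qquad v(\hat x_k)\le\varepsilon_k,\qquad B_k\le\max\{1,32\sigma(\varepsilon_k)\}.$$

*Proof.* If $B_k=1$, the three upper bounds follow from Lemma 5(a). Otherwise $(w,a_w)$ comes from a rejected trial with cap $B_k/2$ in some epoch $i\le k$. Lemma 5(b) gives $B_k\le32\sigma(\varepsilon_i)\le32\sigma(\varepsilon_k)$. By Lemma 5 and the convexity of $f$ and $v$,

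$$f(\hat x_k)-f^*\le\frac{a_w\cdot B_k\tau_k/4-2\tau_k\cdot B_ka_w/8}{a_w+2\tau_k}=0,\qquad
v(\hat x_k)\le\frac{17}{16}\cdot\frac{3a_w\tau_k}{a_w+2\tau_k}\le4\tau_k .$$

In both cases the lower bound follows from $v(\hat x_k)\le\varepsilon_k$ and the definition of $\sigma$. $\square$

**Proposition 1** (Dual rate). *Use rule (S), or use rule (C) with $\|u-x_0\|\le R$ for all $u\in\mathcal X$. Then*

$$P_{B_k}(x_k)-\mathcal D_0(\bar\lambda_k)\le\tfrac12B_k\varepsilon_k\qquad\text{and}\qquad f^*-\mathcal D_0(\bar\lambda_k)\le(1+17\sigma(\varepsilon_k))\varepsilon_k .$$

*Proof.* Drop the index $k$. Let $\Gamma=P_B(x)-\mathcal D_0(\bar\lambda)$, and let $u'$ minimize $\mathcal L_0(\cdot,\bar\lambda)$ over $\mathcal X$. From (1) and $v(x)\le\frac{17}{16}\tau$,

$$\Gamma\le\frac{B\tau}{16}\Big(20+\frac{\|u'-s\|^2}{r^2}\Big).$$

Under (C), this is at most $2B\tau$. Under (S), strong convexity gives

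$$\tfrac\mu2\|u_B-u'\|^2\le\mathcal L_0(u_B,\bar\lambda)-\mathcal D_0(\bar\lambda)\le P_B(u_B)-\mathcal D_0(\bar\lambda)\le\Gamma .$$

Since $\|u_B-s\|\le r$ and $r^2=8B\tau/\mu$, we have $\|u'-s\|^2/r^2\le2+\Gamma/(2B\tau)$. Thus $\Gamma\le\frac{11}8B\tau+\Gamma/32$, and again $\Gamma\le2B\tau=B\varepsilon/2$.

Finally, $f^*-\mathcal D_0(\bar\lambda)\le f^*-f(x)+\Gamma\le(\sigma(\varepsilon)+B/2)\varepsilon$, and Theorem 1 bounds $B$. $\square$

## 4 Overall Complexity Guarantees

Let $T_k$ be the number of projection steps in epochs $1,\dots,k$, rejected trials included. A trial takes $\lceil96\,r(F/B+G)/\varepsilon\rceil$ steps and one further evaluation of $g_\eta$. In the statements below, $\mathcal O$ hides only absolute constants.

### 4.1 Complexity for convex and strongly convex $f$

**Theorem 2** (Convex $f$). *Use rule (C), and let $b_k=\log_2\max\{1,32\sigma(\varepsilon_k)\}$. There are numbers $e_k\ge0$ such that, for all $k\ge1$,*

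$$T_k\le192\,(1+e_k)\frac{(F+G)R}{\varepsilon_k},\qquad e_k\le4\log_2(1+b_k),\qquad\sum_{i=1}^ke_i\le4b_k.\tag{3}$$

*In particular, the following hold.*

*(a) For every $\varepsilon\le\varepsilon_0$, an $\varepsilon$-solution is found in $\mathcal O\big(\frac{(F+G)R}\varepsilon\log\log(4+\sigma(\varepsilon))\big)$ steps.*

*(b) If a multiplier $\lambda^*$ exists, then $T_k\le384(F+G)R/\varepsilon_k$ for all but at most $4\log_2\max\{1,32\|\lambda^*\|\}$ indices $k$.*

*(c) Whether or not a multiplier exists, $\frac1k\sum_{i\le k}e_i\le8$ for all $k\ge5+\log_2\max\{1,\Delta/\varepsilon_0\}$.*

*Proof.* Let $n_i$ be the number of trials in epoch $i$. We claim that

$$n_i-1\le4\log_2(1+j_i)\le4j_i.\tag{4}$$

If $j_i\le1$, then $n_i-1=j_i$ and (4) is clear. Otherwise the first accepted index is $2^t$ for some $t\ge1$. It is reached in $t+2$ trials, and bisection takes $t-1$ more, so $n_i-1=2t$. Since $j_i>2^{t-1}$, we have $\log_2(1+j_i)\ge\max\{1,t-1\}\ge t/2$. This proves (4).

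All caps are at least $1$ and $(F+G)R/\varepsilon_i=2^i$. Hence each trial in epoch $i$ takes at most $96\cdot2^i$ steps, and

$$T_k\le96\sum_{i=1}^k2^in_i\le192\cdot2^k(1+e_k),\qquad\text{where}\quad e_k\triangleq\sum_{i=1}^k2^{i-k-1}(n_i-1).$$

By Theorem 1, $\sum_{i\le k}j_i=\log_2B_k\le b_k$. Combining this with (4),

$$e_k\le\max_{i\le k}(n_i-1)\le4\log_2(1+b_k),\qquad\sum_{i\le k}e_i\le\sum_{i\le k}(n_i-1)\le4b_k .$$

This proves (3). For (a), take the first $k\ge1$ with $\varepsilon_k\le\varepsilon$. Then $\varepsilon_k\ge\varepsilon/2$ and $\sigma(\varepsilon_k)\le2\sigma(\varepsilon)$. For (b), use $\sigma\le\|\lambda^*\|$ and count the indices with $e_k>1$. For (c), the bound $\sigma(\varepsilon_k)\le2^k\Delta/\varepsilon_0$ gives $b_k\le2k$ in the stated range. $\square$

**Theorem 3** (Strongly convex $f$). *Use rule (S). Then $\hat x_k$ is an $\varepsilon_k$-solution and*

$$T_k\le\frac{1600F+470\,G\sqrt{B_k}}{\sqrt{\mu\varepsilon_k}}+k+\log_2B_k,\qquad B_k\le\max\{1,32\sigma(\varepsilon_k)\}.$$

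*Proof.* In view of Theorem 1, only $T_k$ needs a bound. There are $k+\log_2B_k$ trials. A trial with cap $B$ and accuracy $\varepsilon$ takes at most

$$1+\frac{136}{\sqrt\mu}\Big(\frac F{\sqrt{B\varepsilon}}+G\sqrt{\frac B\varepsilon}\Big)$$

steps. Let $\kappa=(1-2^{-1/2})^{-1}<3.42$. From one trial to the next, either $B$ doubles or $\varepsilon$ halves. So $B/\varepsilon$ doubles, and the terms $\sqrt{B/\varepsilon}$ sum to at most $\kappa\sqrt{B_k/\varepsilon_k}$. The pairs $(B,\varepsilon)$ are distinct and have the form $(2^i,2^l\varepsilon_k)$ with $i,l\ge0$. So the terms $(B\varepsilon)^{-1/2}$ sum to at most $\kappa^2\varepsilon_k^{-1/2}$. It remains to note that $136\kappa<470$ and $136\kappa^2<1600$. $\square$

Suppose a multiplier exists. Then $|f(\hat x_k)-f^*|\le\max\{1,\|\lambda^*\|\}\varepsilon_k$ by Theorem 1, and Proposition 1 gives a similar dual bound. Thus (Cap-AL) meets the criteria of [26, Thms. 5 and 6] at orders $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$ without knowing $\lambda^*$. If a bound on $\lambda^*$ is known, as in [26], rescaling gives the optimal dependence on it.

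**Corollary 1** (Two-sided accuracy). *Let $\Lambda\ge\max\{1,\|\lambda^*\|\}$ be known, apply (Cap-AL) to the constraints $\Lambda g\le0$, and let $\varepsilon\le\varepsilon_0$. A point with $|f(x)-f^*|\le\varepsilon$ and $v(x)\le\varepsilon/\Lambda$ is found in*

$$\mathcal O\Big(\frac{(F+\Lambda G)R}\varepsilon\Big)\ \text{ steps under (C)},\qquad\mathcal O\Big(\frac{F+\Lambda G}{\sqrt{\mu\varepsilon}}+\log\frac{2\varepsilon_0}\varepsilon\Big)\ \text{ steps under (S)}.$$

*In the setting of Proposition 1, the same bounds hold for finding $\lambda\ge0$ with $f^*-\mathcal D_0(\lambda)\le\varepsilon$.*

*Proof.* The rescaled problem has constant $\Lambda G$ and multiplier $\lambda^*/\Lambda$, so its sensitivity is at most $1$. Apply Theorems 1–3. By Proposition 1, $\Lambda\bar\lambda_k$ has dual suboptimality at most $18\varepsilon_k$ for (P). $\square$

### 4.2 Complexity under constant $\rho$

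If $\rho$ must stay fixed, we update the multiplier after every projection step. Fix $\rho,B>0$ and $N\ge1$. Set $\eta=R/N$, $L_0=(F+BG)/\eta$ and $c=2L_0+N\rho G^2$. Start from $q_0=z_0=x_0$ and $\lambda_0=0$. Define $p_j$ and $q_j$ as in (AG), let $\hat g_j$ be the linearization of $g_\eta$ at $p_j$, and compute

$$\begin{aligned}
y_j&=\Pi_{Y_B}[\lambda_{j-1}+\rho\hat g_j(z_{j-1})],\\
z_j&=\Pi_{\mathcal X}\big[z_{j-1}-\tfrac jc\big(\nabla f_\eta(p_j)+J_\eta(p_j)^\top y_j\big)\big],\\
\lambda_j&=\Pi_{Y_B}[\lambda_{j-1}+\rho\hat g_j(z_j)].
\end{aligned}$$

**Theorem 4** (Constant $\rho$). *Suppose $\|u-x_0\|\le R$ for all $u\in\mathcal X$, and let $\bar\lambda=A_N^{-1}\sum_{j\le N}jy_j$. Then*

$$\Gamma\triangleq P_B(q_N)-\mathcal D_0(\bar\lambda)\le\frac{3(F+BG)R+\rho G^2R^2+2B^2/\rho}N .$$

*If $B\ge1+2\|\lambda^*\|$ for some multiplier, then $|f(q_N)-f^*|$, $v(q_N)$ and $f^*-\mathcal D_0(\bar\lambda)$ are all at most $\Gamma$.*

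*Proof.* Let $\ell_j(\cdot,y)$ be the linearization of $f_\eta+y^\top g_\eta$ at $p_j$, and set

$$\phi_j(z)=\max_{y\in Y_B}\big\{\ell_j(z,y)-\tfrac1{2\rho}\|y-\lambda_{j-1}\|^2\big\}.$$

The maximizers at $z_{j-1}$ and $z_j$ are $y_j$ and $\lambda_j$. As in Lemma 3, $\nabla\phi_j$ is $\rho G^2$-Lipschitz, and the linearization of $\phi_j$ at $z_{j-1}$ lies below $\mathcal L_0(\cdot,y_j)$. Fix $u\in\mathcal X$ and $y\in Y_B$. Strong concavity in the maximization gives

$$\ell_j(z_j,y)\le\phi_j(z_j)+\tfrac1{2\rho}\big(\|y-\lambda_{j-1}\|^2-\|y-\lambda_j\|^2\big).$$

The point $z_j$ is a projected gradient step on $\phi_j$ with steplength $j/c$, and $c/j\ge\rho G^2+L_0\theta_j$. Hence

$$\phi_j(z_j)+\tfrac{L_0\theta_j}2\|z_j-z_{j-1}\|^2\le\mathcal L_0(u,y_j)+\tfrac c{2j}\big(\|u-z_{j-1}\|^2-\|u-z_j\|^2\big).$$

Insert both bounds in inequality (7) of the Appendix, applied to the $L_0$-smooth function $\psi=f_\eta+y^\top g_\eta$, and sum over $j$:

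$$A_N\psi(q_N)\le A_N\mathcal L_0(u,\bar\lambda)+\frac{cR^2}2+\frac1{2\rho}\sum_{j=0}^{N-1}\|y-\lambda_j\|^2 .$$

Here $\|y-\lambda_j\|^2\le2B^2$, $A_N\ge N^2/2$, and $\mathcal L_0(q_N,y)\le\psi(q_N)+(F+BG)\eta$. Maximizing over $y$ and minimizing over $u$ bounds $\Gamma$. The last claim follows from $\mathcal D_0(\bar\lambda)\le f^*\le f(q_N)+\|\lambda^*\|v(q_N)$. $\square$

## 5 Lower Complexity Bounds

A *smoothing oracle* receives any point $x$ and any $\eta>0$, and returns $f_\eta(x)$, $g_\eta(x)$ and their derivatives. A deterministic method knows $\mathcal X$ and all constants, queries the oracle adaptively, and returns a point of $\mathcal X$. Its other computations are unrestricted.

Fix $F,G,R>0$, $\Lambda\ge1$ and $0\le\mu\le F/(2R)$. Let $\mathcal P$ consist of the instances, in any dimension and together with their smoothings, that satisfy Assumption 1 and the following conditions:

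- $m=1$, and $\mathcal X$ is the ball of radius $R$ about $x_0=0$;
- $f$ is $\mu$-strongly convex on $\mathcal X$;
- $g(\bar x)\le-GR/4$ for some $\bar x\in\mathcal X$, and every multiplier is at most $\Lambda$.

These instances satisfy [26, Assumption 1] with a Slater margin independent of $\varepsilon$. The restriction on $\mu$ is mild, since Lemma 1 forces $\mu\le\sqrt2F/R$ on such a ball. Write $r(\delta)=\min\{R,\sqrt{\delta/\mu}\}$, which equals $R$ when $\mu=0$.

**Theorem 5** (Lower bounds). *Consider a deterministic method that makes at most $N$ queries on each instance in $\mathcal P$.*

*(a) If it always returns an $\varepsilon$-solution, then $N+2\ge\dfrac{\max\{F\,r(\varepsilon),\,G\,r(\Lambda\varepsilon)\}}{30\varepsilon}$.*

*(b) If it always returns $x$ with $|f(x)-f^*|\le\varepsilon$, then $N+2\ge\dfrac{\max\{F,\Lambda G\}\,r(\varepsilon)}{30\varepsilon}$.*

*Proof.* We may assume that exactly $N$ queries are made. Let $M=N+1$, write $x=(z,t)\in\mathbb R^{2M}\times\mathbb R$, and fix $r\in(0,R]$.

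*Step 1: building blocks.* Given orthonormal $u_1,\dots,u_M\in\mathbb R^{2M}$, put $\xi_0=r/\sqrt M$ and $\xi_i=u_i^\top z$. For $\nu\in\{0,1\}$, define

$$h^\nu(z)=\frac12\Big(\sum_{i=1}^M(\xi_{i-1}-\xi_i)^2+\nu\,\xi_M^2\Big)^{1/2}.$$

This is the norm of an affine map whose linear part has norm at most $1$. So $h^\nu$ is $1$-smoothable through $\sqrt{(h^\nu)^2+\eta^2}-\eta$, and these smoothings are $1$-Lipschitz. Let $z^*=\xi_0\sum_iu_i$, which has norm $r$. Direct evaluation and the Cauchy–Schwarz inequality give

$$h^0(z^*)=0,\qquad h^\nu(0)\le\frac r2,\qquad h^0(z)\ge\frac r{2M}\ \text{ if }\xi_M=0,\qquad h^1\ge\frac r{2(M+1)}.\tag{5}$$

Let $Q(x)=\mu H_R(\|x\|)$, which equals $\frac\mu2\|x\|^2$ on $\mathcal X$. It is convex and $(F/2)$-Lipschitz. Its Moreau envelopes with parameter $2\eta/F$ therefore show that it is $(F/2)$-smoothable. All instances below are smoothed term by term.

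*Step 2: a resisting oracle.* Let $x^j=(z^j,t^j)$ be the $j$th query for $j\le N$, and let $x^M$ be the output. Once $x^j$ is known, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and $z^1,\dots,z^j$. This is possible in dimension $2M$. At $z^j$ we then have $\xi_i=0$ for all $i\ge j$. So the value and gradient of $(h^\nu)^2$ at $z^j$ depend only on $u_1,\dots,u_j$, and not on $\nu$. The same is true of every smoothing of $h^\nu$. The construction is therefore consistent, the answers are the same for $\nu=0$ and $\nu=1$, and the output has $\xi_M=0$.

*Step 3: the terms in $F$.* Take $r=r(\varepsilon)$, $f=Q+\frac F2h^0$ and $g\equiv-GR/4$. This instance is in $\mathcal P$. By (5), $f^*\le f(z^*,0)\le\varepsilon/2$ and $f(x^M)\ge Fr/(4M)$. Hence $f(x^M)-f^*\le\varepsilon$ forces $M\ge Fr/(6\varepsilon)$.

*Step 4: the terms in $G$.* Take $r=r(\Lambda\varepsilon)$ for (a) and $r=r(\varepsilon)$ for (b). If $\mu r>\Lambda G/6$, then $Gr<6\varepsilon$ in (a) and $\Lambda Gr<6\varepsilon$ in (b), and there is nothing to prove. Otherwise consider

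$$f(x)=Q(x)+\tfrac{\Lambda G}6t,\qquad g^\nu(x)=\tfrac G2\big(h^\nu(z)-t\big),$$

with optimal values $f^*_\nu$. These satisfy

$$f+\tfrac\Lambda3g^\nu\ge\tfrac{\Lambda G}6h^\nu,\qquad f^*_\nu\ge0,\qquad f_0^*\le f(z^*,0)=\tfrac12\mu r^2.\tag{6}$$

The constants $F$ and $G$ are admissible, and $g^\nu(0,R)\le-GR/4$. Any multiplier satisfies

$$0\le f_\nu^*\le f(0,r)+\lambda^*g^\nu(0,r)\le\tfrac12\mu r^2+\tfrac16\Lambda Gr-\tfrac14\lambda^*Gr .$$

Thus $\lambda^*\le2\mu r/G+2\Lambda/3\le\Lambda$, and both instances are in $\mathcal P$.

For (a), use $\nu=0$. If $x^M$ is an $\varepsilon$-solution, then (5) and (6) give

$$\frac{\Lambda Gr}{12M}\le f_0^*+\varepsilon+\frac{\Lambda\varepsilon}3\le\frac{11}6\Lambda\varepsilon ,$$

so $M\ge Gr/(22\varepsilon)$.

For (b), the two instances have the same objective and the same output, so $f_1^*-f_0^*\le2\varepsilon$. By (5) and (6), $f_1^*\ge\Lambda Gr/(12(M+1))$ and $f_0^*\le\varepsilon/2$. Hence $M+1\ge\Lambda Gr/(30\varepsilon)$. $\square$

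Table 2 combines Theorem 5 with Section 4.1. In the convex case, approximating the value $f^*$ costs linearly in $\Lambda$, while finding an $\varepsilon$-solution is almost independent of $\Lambda$.

**Table 2** Leading terms of the complexity for small $\varepsilon$, up to absolute constants

| Goal | Convex | Strongly convex |
|---|---|---|
| $\varepsilon$-solution | between $\frac{(F+G)R}\varepsilon$ and $\frac{(F+G)R}\varepsilon\log\log(4+\Lambda)$ | $\frac{F+G\sqrt\Lambda}{\sqrt{\mu\varepsilon}}$ (tight) |
| also $\lvert f-f^*\rvert\le\varepsilon$ | $\frac{(F+\Lambda G)R}\varepsilon$ (tight) | $\frac{F+\Lambda G}{\sqrt{\mu\varepsilon}}$ (tight) |

## 6 Conclusion

Capping the multiplier in the smoothed AL function yields the optimal exponents in $\varepsilon$. Mixing an accepted iterate with a rejected one then removes the need for a constraint qualification. It also reduces the dependence on the multiplier to a double logarithm in the convex case and to the optimal square root in the strongly convex case. We have not determined how much of the double logarithm is necessary in the worst case, and our lower bounds cover only deterministic methods. The scheme has not been tested numerically.

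## Appendix

**Proof of Lemma 1.** For every $\eta>0$, the convex conjugates satisfy $h^*\le h_\eta^*\le h^*+\gamma\eta$. They therefore share one domain, which contains all the vectors in question. Since $h_\eta^*$ is $(\eta/\gamma)$-strongly convex, any $a,b$ in this domain satisfy

$$h^*\Big(\frac{a+b}2\Big)\le\frac{h^*(a)+h^*(b)}2+\eta\Big(\gamma-\frac{\|a-b\|^2}{8\gamma}\Big).$$

Letting $\eta\to\infty$ shows that $\|a-b\|^2\le8\gamma^2$. $\square$

**Proof of Lemma 2.** Let $0<\varepsilon\le t$, and let $x\in\mathcal X$ satisfy $v(x)\le t$. By convexity, $x'=x^*+\frac\varepsilon t(x-x^*)$ satisfies $v(x')\le\varepsilon$ and $f^*-f(x')\ge\frac\varepsilon t(f^*-f(x))$. Thus $\sigma(\varepsilon)\ge\sigma(t)$. The next two claims hold because $\varepsilon\sigma(\varepsilon)$ is nondecreasing with values in $[0,\Delta]$. The last follows from $f^*\le\mathcal L_0(x,\lambda^*)\le f(x)+\|\lambda^*\|v(x)$. $\square$

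**Proof of Lemma 3.** (i) With $d=\lambda+\rho g_\eta(x)$, the maximand equals $\frac1\rho\big(y^\top d-\frac12\|y\|^2-\frac12\|\lambda\|^2\big)$. For $y\ge0$ we have $y^\top d\le\|y\|\,\|\Pi_+[d]\|$, with equality for nonnegative multiples of $\Pi_+[d]$. Maximizing over $\|y\|\in[0,B]$ gives the formula.

(ii) $\Phi$ is a maximum of convex functions, and Danskin's theorem gives its gradient. Projections are nonexpansive, so $y(\cdot)$ is $\rho G$-Lipschitz on $\mathcal X$. For $x,x'\in\mathcal X$,

$$\|\nabla\Phi(x)-\nabla\Phi(x')\|\le\frac{F+\sum_iy_i(x)\gamma_i}\eta\|x-x'\|+G\|y(x)-y(x')\|\le L\|x-x'\|.$$

(iii) The left side equals the linearization of $f_\eta+y(p)^\top g_\eta$ at $p$, minus $\frac1{2\rho}\|y(p)-\lambda\|^2$. The claim follows from convexity, $f_\eta\le f$, $g_\eta\le g$ and $y(p)\ge0$. $\square$

**Proof of Lemma 4.** Let $\psi$ be convex with $L'$-Lipschitz gradient on $\mathcal X$, and let $\ell_j$ be its linearization at $p_j$. Since $q_j-p_j=\theta_j(z_j-z_{j-1})$,

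$$\psi(q_j)\le(1-\theta_j)\ell_j(q_{j-1})+\theta_j\ell_j(z_j)+\tfrac{L'\theta_j^2}2\|z_j-z_{j-1}\|^2 .$$

Using $\ell_j\le\psi$, $A_j(1-\theta_j)=A_{j-1}$ and $A_j\theta_j=j$, we obtain, for any choice of $z_j\in\mathcal X$,

$$A_j\psi(q_j)\le A_{j-1}\psi(q_{j-1})+j\Big(\ell_j(z_j)+\tfrac{L'\theta_j}2\|z_j-z_{j-1}\|^2\Big).\tag{7}$$

Now take $\psi=\Phi$ and $L'=L$. In (AG), $z_j$ minimizes $\ell_j+\frac Lj\|\cdot-z_{j-1}\|^2$ over $\mathcal X$, and $\theta_j/2\le1/j$. By strong convexity and Lemma 3(iii), the last term of (7) is at most

$$j\,\mathcal L_0(u,y(p_j))+L\big(\|u-z_{j-1}\|^2-\|u-z_j\|^2\big).$$

Sum over $j=1,\dots,N$ and divide by $A_N\ge N^2/2$. $\square$
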